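\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\sJ}{\mathscr J}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Generating Rectifiable Measures through Sums of Ramps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

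\begin{abstract}
We give a short, elementary proof of the theorem of Riegler, B\"uhler, Pan, and B\"olcskei that ReLU neural networks with quantized and bounded weights generate $m$-rectifiable measures from Lebesgue measure on $[0,1]$. The network is given by a single formula and has one hidden layer, and its Wasserstein error is bounded by comparing a ramp with a step. Every quantitative bound in the theorem is recovered. Moreover, $2^{b(\varepsilon)}$ networks with $b(\varepsilon)=\cO(\varepsilon^{-m})$ suffice for error $\varepsilon$, which removes a logarithmic factor and is optimal up to a constant. The extension to countably $m$-rectifiable measures follows as well. When the mass of the components decays polynomially, we determine the optimal rate, answering a question of the same authors.
\end{abstract}

\section{Introduction}

A deep generative model draws samples from a complicated measure by passing simple noise through a neural network. It is natural to ask how many bits are needed to describe such a network when the error, in Wasserstein distance, must not exceed $\varepsilon$. Bailey and Telgarsky \cite{bate18} showed that ReLU networks can turn one-dimensional uniform noise into an approximately uniform measure on $[0,1]^n$. Perekrestenko, Eberhard, and B\"olcskei \cite{peebbo21} treated arbitrary measures on $[0,1]^n$ with quantized weights, using a number of bits that grows with exponent $n$ in $1/\varepsilon$. Yang, Li, and Wang \cite{yaliwa22} obtained network sizes governed by the intrinsic dimension of the measure. Their weights are unrestricted real numbers, so no bit count results.

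Riegler, B\"uhler, Pan, and B\"olcskei \cite{rbpb} obtained quantization and intrinsic dimension together. Their main theorem \cite[Corollaries 3 and 4]{rbpb} concerns $m$-rectifiable measures, that is, measures on Lipschitz images $f(\cA)\subseteq\R^n$ of compact sets $\cA\subseteq\R^m$. Given a bound on the size of $f$ and $\cA$, it provides $2^{b(\varepsilon)}$ networks, with
\begin{equation}\label{eq:old}
b(\varepsilon)=\cO\big(\varepsilon^{-m}\log(1/\varepsilon)\big),
\end{equation}
that generate all such measures to within $\varepsilon$. It also gives explicit bounds on the architecture, the weights, and the Lipschitz constants. The proof lifts the measure to $\cA$, approximates the lift by a quantized histogram, and generates the histogram by a space-filling network of nested sawtooth functions. The result is then composed with a second network, which approximates $f$ with controlled Lipschitz constant.

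In this paper, we prove the theorem, with all its bounds, without any of these four steps. The same argument improves \eqref{eq:old} to the optimal order
\begin{equation}\label{eq:new}
b(\varepsilon)=\cO(\varepsilon^{-m}).
\end{equation}

The idea is as follows. Walk through a grid of $K=N^m$ points in the parameter cube, always moving to a neighbor, and round the values of $f$ along the way to lattice points $z_1,\dots,z_K$. Move the measure to these points, and let $s_k$ be the mass of the first $k$ of them. The resulting measure is generated exactly by the staircase
\begin{equation}\label{eq:stair}
q(t)=z_1+\sum_{k=1}^{K-1}(z_{k+1}-z_k)\,\chi_{(s_k,\infty)}(t).
\end{equation}
To obtain the network, replace the $k$-th step by a ramp across the interval $[j/K,(j+1)/K)$ that contains $s_k$. This one substitution makes the function continuous and quantizes the masses. There are fewer than $K$ steps, each of height $\cO(1/N)$ and each altered on an interval of length $1/K$, so the total cost is $\cO(1/N)$.

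The ingredients have precedents. Generating a finitely supported measure by a piecewise linear curve through its atoms is the method of \cite[Section 3.1]{yaliwa22}. Chauffert, Ciuciu, Kahn, and Weiss \cite[proof of Theorem 3]{chcikawe17} quantize a measure on the torus by handing rounding remainders along a chain of adjacent cubes, which amounts to rounding the $s_k$. Extending $f$ and rounding it on a grid is also done in \cite{rbpb}. The closest construction is that of Huang, Pang, Wang, and Lin \cite{hupawali26}, whose theorems concern recurrent networks and measures on a cube. In \cite[Section 3]{hupawali26}, they add up ramps along a serpentine walk, after allocating the masses over a hierarchy of grids. In \cite[Section 5.2]{hupawali26}, they lift the measure through a H\"older continuous Hilbert curve and interpolate the resulting transport map. They also point out that measures on the cube admit descriptions of the order \eqref{eq:new}. Our contribution is to show that the term-by-term estimate above, on a single grid, proves the whole theorem of \cite{rbpb}. It needs no separate allocation of masses, no lift of the measure, and no space-filling curve.

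Section~\ref{sec:nn} introduces the networks, and Section~\ref{sec:finite} contains the error estimate. The proof of the main theorem is completed in Section~\ref{sec:main}; it consists of Lemmata~\ref{lem:net}--\ref{lem:chain} and a count. Section~\ref{sec:count} treats countably rectifiable measures and settles the question on polynomial decay raised in \cite[Section 4.2]{rbpb}. The appendix contains a packing argument, used only for the lower bounds.

\subsection{Notation}
We write $\norm{\cdot}$ for the maximum norm. As in \cite{rbpb}, distances, diameters, and Lipschitz constants refer to this norm, and $\log$ is to base $2$. We set $\norm{f}_\cA=\sup_{x\in\cA}\norm{f(x)}$. The indicator function of $\cA$ is $\chi_\cA$, the unit mass at $x$ is $\delta_x$, and $\lambda$ is Lebesgue measure on $[0,1]$. All measures are Borel probability measures with finite first moment, and $g\#\mu$ is the push-forward of $\mu$ under $g$. The Wasserstein metric $W_1(\mu,\nu)$ is the infimum of $\int\norm{x-y}\,\mathrm d\pi(x,y)$ over all couplings $\pi$ of $\mu$ and $\nu$. The coupling $(g,h)\#\mu$ shows that
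\begin{equation}\label{eq:couple}
W_1(g\#\mu,h\#\mu)\le\int\norm{g-h}\,\mathrm d\mu .
\end{equation}
For a class $\mathscr F$ of measures, $H_\varepsilon(\mathscr F)$ is the logarithm of the least number of closed $W_1$-balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathscr F$.

\section{ReLU Neural Networks}\label{sec:nn}

We use the terminology of \cite{rbpb}.

\begin{dfn}
Let $\rho(u)=\max\{u,0\}$, applied componentwise. A ReLU neural network of depth $\mathcal L(\Psi)=D$ is a composition $\Psi=V_D\circ\rho\circ\dots\circ\rho\circ V_1$ of affine maps $V_i\colon\R^{n_{i-1}}\to\R^{n_i}$. Its architecture is $(n_0,\dots,n_D)$, and its width is $\mathcal W(\Psi)=\max_i n_i$. Its weights are the entries of the matrices and bias vectors of the $V_i$. We write $\mathcal K(\Psi)$ for the set of weights, $\mathcal B(\Psi)$ for their largest modulus, and $\mathcal M(\Psi)$ for the number of nonzero entries.
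\end{dfn}

Only networks of the following form will be needed.

\begin{dfn}
The ramp function is $\sigma(u)=\rho(u)-\rho(u-1)$. For $K,T\in\N$, points $z_1,\dots,z_K\in\R^n$, and integers $0\le a_1\le\dots\le a_{K-1}\le T$, the associated ramp network is
\begin{equation}\label{eq:net}
\Psi(t)=z_1+\sum_{k=1}^{K-1}(z_{k+1}-z_k)\,\sigma(Tt-a_k).
\end{equation}
\end{dfn}

\begin{lem}\label{lem:net}
The function \eqref{eq:net} is a ReLU neural network whose architecture depends only on $K$ and $n$, with
\[
\mathcal L(\Psi)=2,\qquad \mathcal M(\Psi)\le 2(n+2)K,\qquad \mathcal W(\Psi)\le\max\{n,2K\}.
\]
The weights of $V_1$ are integers of modulus at most $T+1$, and the nonzero weights of $V_2$ are entries of $z_1$ or of $\pm(z_{k+1}-z_k)$. Moreover, $\Lip(\Psi)\le T\diam\{z_1,\dots,z_K\}$.
\end{lem}
\begin{proof}
The hidden neurons are $\rho(Tt-a_k)$ and $\rho(Tt-a_k-1)$; for $K=1$, take one neuron with zero weights. Each neuron carries $n+2$ weights, and there are $n$ output biases. On $[j/T,(j+1)/T]$, $j\in\Z$, the slope of $\Psi$ is $T\sum_{k:\,a_k=j}(z_{k+1}-z_k)$. This sum telescopes because the $a_k$ are nondecreasing.
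\end{proof}

\section{Approximation of Finitely Supported Measures}\label{sec:finite}

The next estimate is the core of the proof. The masses may be arbitrarily small or zero, and any number of ramps may coincide.

\begin{lem}\label{lem:ramp}
Let $\mu=\sum_{k=1}^Kp_k\delta_{z_k}$ with $p_k\ge0$ and $\sum_kp_k=1$, and let $T\in\N$. Set $s_k=p_1+\dots+p_k$ and $a_k=\lfloor Ts_k\rfloor$. Then the ramp network \eqref{eq:net} satisfies
\[
W_1(\mu,\Psi\#\lambda)\le\frac1{2T}\sum_{k=1}^{K-1}\norm{z_{k+1}-z_k}.
\]
\end{lem}
\begin{proof}
With $s_0=0$, the staircase $q$ in \eqref{eq:stair} equals $z_k$ on $(s_{k-1},s_k]$, so $q\#\lambda=\mu$. Writing $\theta=Ts_k-a_k\in[0,1)$ and substituting $u=Tt-a_k$, we get
\[
\int_\R\big|\sigma(Tt-a_k)-\chi_{(s_k,\infty)}(t)\big|\,\mathrm dt
=\frac{\theta^2+(1-\theta)^2}{2T}\le\frac1{2T}.
\]
Now subtract \eqref{eq:stair} from \eqref{eq:net} term by term and apply \eqref{eq:couple}.
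\end{proof}

\section{Rectifiable Measures}

\begin{dfn}
A set $\cE\subseteq\R^n$ is $m$-rectifiable if $\cE=f(\cA)$ for a nonempty compact set $\cA\subseteq\R^m$ and a Lipschitz map $f\colon\cA\to\R^n$. We call $f$ a parametrization and set
\[
L(f)=\diam(\cA)\Lip(f).
\]
A countable union of $m$-rectifiable sets is countably $m$-rectifiable. A measure is (countably) $m$-rectifiable if it gives full mass to a (countably) $m$-rectifiable set.
\end{dfn}

The set $\cA$ lies in a cube $x_0+\diam(\cA)[0,1]^m$. Composing $f$ with the map $u\mapsto x_0+\diam(\cA)u$ therefore gives an $L(f)$-Lipschitz map on a compact subset of $[0,1]^m$ with the same image. We call it the rescaled parametrization.

To make use of Lemma~\ref{lem:ramp}, we need a chain of lattice points that takes short steps and passes near every point of $\cE$.

\begin{lem}\label{lem:chain}
Let $f\colon\cA\to\R^n$ be a parametrization with $\cA\subseteq\R^m$, let $N\in\N$, and set $L=L(f)$ and $K=N^m$. There are $z_1,\dots,z_K\in\Z^n/N$ such that
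\begin{enumerate}
\item\label{it:near} every point of $f(\cA)$ is within $(L+1)/(2N)$ of some $z_k$;
\item\label{it:step} $\norm{z_{k+1}-z_k}\le(L+1)/N$ for $k=1,\dots,K-1$;
\item\label{it:size} $\diam\{z_1,\dots,z_K\}\le L+1$ and $\norm{z_1}\le\norm f_\cA+L+1$.
\end{enumerate}
\end{lem}
\begin{proof}
After rescaling, $\cA\subseteq[0,1]^m$ and $f$ is $L$-Lipschitz. Define $F\colon[0,1]^m\to\R^n$ by McShane's formula \cite{mc34}, $F_i(x)=\min_{y\in\cA}(f_i(y)+L\norm{x-y})$. Each $F_i$ agrees with $f_i$ on $\cA$ and is a minimum of $L$-Lipschitz functions. Hence $F$ is an $L$-Lipschitz extension of $f$.

Cut $[0,1]^m$ into $K$ cubes of side $1/N$, and list their centers $c_1,\dots,c_K$ so that $\norm{c_{k+1}-c_k}=1/N$. Such a list exists by induction on $m$: go through the $N$ layers in turn, using the list for dimension $m-1$ alternately forwards and backwards. Choose $z_k\in\Z^n/N$ with $\norm{z_k-F(c_k)}\le1/(2N)$.

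All three claims now follow from the Lipschitz property of $F$. For \ref{it:near}, every point of $\cA$ is within $1/(2N)$ of a center. For \ref{it:step}, consecutive centers are at distance $1/N$. For \ref{it:size}, the unit cube has diameter $1$.
\end{proof}

\subsection{Generating Rectifiable Measures}\label{sec:main}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $m,n,N\in\N$ and $C\in(0,\infty)$. There is a collection $\sJ_{N,C}$ of ReLU neural networks from $\R$ to $\R^n$ with
\begin{equation}\label{eq:card}
\log|\sJ_{N,C}|\le nN^m\log(16C+24)
\end{equation}
and the following property. For every parametrization $f$ on $\cA\subseteq\R^m$ with $\norm f_\cA+L(f)\le C$ and every measure $\nu$ with $\nu(f(\cA))=1$, some $\Psi\in\sJ_{N,C}$ satisfies
\begin{equation}\label{eq:main}
W_1(\nu,\Psi\#\lambda)\le\frac{L(f)+1}{N}
\qquad\text{and}\qquad
\Lip(\Psi)\le N^m(L(f)+1).
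\end{equation}
The networks in $\sJ_{N,C}$ share one architecture, and
\[
\mathcal L(\Psi)=2,\qquad\mathcal M(\Psi)\le2(n+2)N^m,\qquad\mathcal W(\Psi)\le\max\{n,2N^m\}.
\]
Each weight is an integer of modulus at most $N^m+1$ or an element of $\Z/N$ of modulus at most $C+1$.
\end{thm}
\begin{proof}
Let $\sJ_{N,C}$ consist of all ramp networks with $T=K=N^m$ and
\[
z_k\in\Z^n/N,\qquad\norm{z_1}\le C+1,\qquad\norm{z_{k+1}-z_k}\le(C+1)/N .
\]
Lemma~\ref{lem:net} gives the claims on the architecture and the weights. There are at most $(N(2C+3))^n$ choices for $z_1$, at most $(2C+3)^n$ for each of the $K-1$ increments, and $\binom{2K-1}{K-1}\le4^K$ for the nondecreasing sequence $(a_k)$. As $N\le2^K$, the product is at most $(16C+24)^{nK}$, which is \eqref{eq:card}.

Given $f$ and $\nu$, set $L=L(f)$ and take $z_1,\dots,z_K$ from Lemma~\ref{lem:chain}. Let $h(x)$ be the first $z_k$ nearest to $x$. Then $h$ is Borel, and $h\#\nu$ has the form $\sum_kp_k\delta_{z_k}$. Let $\Psi$ be the network that Lemma~\ref{lem:ramp} assigns to this measure for $T=K$. It belongs to $\sJ_{N,C}$ by \ref{it:step} and \ref{it:size}. Using \eqref{eq:couple} and \ref{it:near} for the first term, and Lemma~\ref{lem:ramp} and \ref{it:step} for the second, we obtain
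\[
W_1(\nu,\Psi\#\lambda)\le W_1(\nu,h\#\nu)+W_1(h\#\nu,\Psi\#\lambda)\le\frac{L+1}{2N}+\frac{L+1}{2N}.
\]
The Lipschitz bound follows from Lemma~\ref{lem:net} and \ref{it:size}.
\end{proof}

The order of the points matters for more than the count. For an arbitrary order, Lemma~\ref{lem:ramp} would call for $T$ of order $N^{m+1}$, and the bound on $\Lip(\Psi)$ would lose a factor $N$.

The choice $C=N$ gives the theorem of Riegler et al.\ with its original constants.

\begin{cor}[{\cite[Corollary 3]{rbpb}}]\label{cor:source}
Let $m,n,N\in\N$ with $m\le n$. There is a collection $\sJ_N$ of ReLU neural networks from $\R$ to $\R^n$, of a common architecture, with $\log|\sJ_N|\le3n(3N)^m\log(6N)$ and the following property. Whenever $f$ is a parametrization on $\cA\subseteq\R^m$ with $\norm f_\cA+L(f)\le N$ and $\nu(f(\cA))=1$, some $\Psi\in\sJ_N$ satisfies
\[
W_1(\nu,\Psi\#\lambda)\le\frac{(m+1)(L(f)+1)}N,\qquad
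\Lip(\Psi|_{[0,1]})\le m(6(N+1))^{m+1}.
\]
Every $\Psi\in\sJ_N$ obeys
\begin{align*}
\mathcal L(\Psi)&\le\lceil\log(m+1)\rceil+6(m-1)+7,\\
\mathcal M(\Psi)&\le78mn(3N)^m,\\
\mathcal W(\Psi)&\le6mn(3N)^m,\\
\mathcal K(\Psi)&\subseteq\{a/b:a\in\Z,\ b\in\N,\ |a|\le4(3N)^{m+1},\ b\le4(3N)^{m+2}\},\\
\mathcal B(\Psi)&\le4(3N)^{m+1}.
\end{align*}
\end{cor}
\begin{proof}
Take $\sJ_N=\sJ_{N,N}$. We have $16N+24\le(6N)^3$ and $N^m(L(f)+1)\le(N+1)^{m+1}$. The depth is $2$, and $\mathcal M(\Psi)\le6nN^m$ and $\mathcal W(\Psi)\le2nN^m$. Every weight is of the form $a/b$ with $|a|\le2N^{m+1}$ and $b\in\{1,N\}$.
\end{proof}

In \cite{rbpb}, the depth is stated as an equality. To match this literally, prepend scalar layers $t\mapsto\rho(t)$. This leaves $\Psi|_{[0,1]}$ unchanged and adds at most $7m$ nonzero weights, all equal to $1$, so the other bounds persist. The intermediate statements \cite[Theorems 3 and 4]{rbpb}, on networks with $m$-dimensional input, are not needed and are not reproved here.

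We next express the result in terms of the error.

\begin{dfn}
For $m\le n$ and $C\in(0,\infty)$, let $\mathscr G(n,m,C)$ be the class of measures $\nu$ on $\R^n$ such that $\nu(f(\cA))=1$ for some parametrization $f$ on $\cA\subseteq\R^m$ with $\norm f_\cA+L(f)\le C$.
\end{dfn}

\begin{cor}\label{cor:eps}
Let $\varepsilon\in(0,1]$ and $N=\lceil(C+1)/\varepsilon\rceil$. For every $\nu\in\mathscr G(n,m,C)$, some $\Psi\in\sJ_{N,C}$ satisfies $W_1(\nu,\Psi\#\lambda)\le\varepsilon$ and $\Lip(\Psi)\le(C+1)N^m$. Moreover, $|\sJ_{N,C}|\le2^{b(\varepsilon)}$ with
\[
b(\varepsilon)=n\lceil(C+1)/\varepsilon\rceil^m\log(16C+24).
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} and use $L(f)\le C$.
\end{proof}

Here $C\le N\le\lceil(m+1)(C+1)/\varepsilon\rceil$, so $\sJ_{N,C}\subseteq\sJ_N$. As the size bounds in Corollary~\ref{cor:source} increase with $N$, Corollary~\ref{cor:eps} contains \cite[Corollary 4]{rbpb}. The order $\varepsilon^{-m}$ cannot be improved, by the following sharper form of \cite[Proposition 1]{rbpb}.

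\begin{prp}\label{prp:lower}
For $0<\varepsilon\le C/16$, we have $H_\varepsilon(\mathscr G(n,m,C))\ge\frac1{24}\big(\frac{C}{16\varepsilon}\big)^m$.
\end{prp}
\begin{proof}
The class contains all measures on $[0,C/2]^m\times\{0\}$. This cube contains a grid of spacing $8\varepsilon$ with $(\lfloor C/(16\varepsilon)\rfloor+1)^m\ge2$ points. Apply Lemma~\ref{lem:pack} with $\eta=1$.
\end{proof}

\subsection{Generating Countably Rectifiable Measures}\label{sec:count}

Throughout this subsection, $m\le n$, the maps $f_i$, $i\in\N$, are parametrizations on sets $\cA_i\subseteq\R^m$, and
\[
\cE=\bigcup_{i\in\N}f_i(\cA_i),\qquad\cE_\ell=\bigcup_{i=1}^\ell f_i(\cA_i).
\]
As in \cite[Lemmata 5 and 9]{rbpb}, we glue finitely many components together and discard the rest. This gives \cite[Corollary 5]{rbpb}, without the factor $m+1$ in the error.

\begin{cor}\label{cor:count}
Let $\ell,N\in\N$ and $\Lambda=\max\{\diam(\cE),L(f_1),\dots,L(f_\ell)\}$. Suppose that $\max_{i\le\ell}\norm{f_i}_{\cA_i}+2\ell\Lambda\le N$ and $\nu(\cE)=1$. Then some $\Psi\in\sJ_N$ satisfies $\Lip(\Psi)\le(N+1)^{m+1}$ and
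\[
W_1(\nu,\Psi\#\lambda)\le\frac{2\ell\Lambda+1}N+(1-\nu(\cE_\ell))\diam(\cE).
\]
\end{cor}
\begin{proof}
Rescale $f_1,\dots,f_\ell$, and translate the $i$-th domain by $2i$ along the first axis. Different domains are then at distance at least $1$. The maps therefore combine into one $\Lambda$-Lipschitz parametrization $g$ of $\cE_\ell$, with $L(g)\le2\ell\Lambda$. By \eqref{eq:couple}, moving the mass outside $\cE_\ell$ to a point of $\cE_\ell$ costs at most $(1-\nu(\cE_\ell))\diam(\cE)$. Apply Theorem~\ref{thm:main} with $C=N$ to $g$ and the resulting measure.
\end{proof}

The following classes are those of \cite[Definition 7]{rbpb}.

\begin{dfn}\label{dfn:U}
Let $C\in(0,\infty)$, and let $\kappa\colon(0,1]\to\N$ be nonincreasing. A measure $\nu$ belongs to $\mathscr U(n,m,C,\kappa)$ if the $f_i$ can be chosen so that $\nu(\cE)=1$ and
\begin{enumerate}
\item\label{U:size} $\diam(\cE)\le C/2$ and $L(f_i)\le C/2$ for all $i$;
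\item\label{U:sup} $\norm{f_i}_{\cA_i}\le2C\kappa(\varepsilon)/\varepsilon$ for all $\varepsilon\in(0,1]$ and $i\le\kappa(\varepsilon)$;
\item\label{U:tail} $1-\nu(\cE_{\kappa(\varepsilon)})\le\varepsilon/C$ for all $\varepsilon\in(0,1]$.
\end{enumerate}
\end{dfn}

For $\nu$ in this class, take $\ell=\kappa(\varepsilon)$ and $N=\lceil2(m+1)(C\ell+1)/\varepsilon\rceil$. Then $2\ell\Lambda\le C\ell$ and $2C\ell/\varepsilon+C\ell\le N$. Hence Corollary~\ref{cor:count} applies, and both of its error terms are at most $\varepsilon/2$. Thus $\sJ_N$ generates the class to within $\varepsilon$, which is \cite[Corollary 6]{rbpb}.

For exponential decay, $\kappa(\varepsilon)=\cO(\log(1/\varepsilon))$, this gives $b(\varepsilon)=\cO(\varepsilon^{-m}\log^{m+1}(1/\varepsilon))$. The exponent $m$ is optimal, because every class $\mathscr U(n,m,C,\kappa)$ contains the measures used in the proof of Proposition~\ref{prp:lower}.

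For polynomial decay, $\kappa(\varepsilon)=\lceil(\alpha/\varepsilon)^{1/\beta}\rceil$, it gives the exponent $m(1+1/\beta)$, and \cite{rbpb} asks whether there is a matching lower bound. Using Lemma~\ref{lem:ramp} directly shows that there is none, and yields the correct exponent.

\begin{thm}\label{thm:poly}
Let $\alpha,\beta\in(0,\infty)$ and $\kappa(\varepsilon)=\lceil(\alpha/\varepsilon)^{1/\beta}\rceil$. Set $\mathscr U=\mathscr U(n,m,C,\kappa)$ and
\[
\gamma=\max\Big\{m,\ \frac n{1+\beta(n-m)}\Big\}.
\]
There are $c_1,c_2>0$, depending only on $m,n,C,\alpha,\beta$, such that for all sufficiently small $\varepsilon$,
\[
c_1\varepsilon^{-\gamma}\le H_\varepsilon(\mathscr U)\le c_2\,\varepsilon^{-\gamma}\log^{\gamma+2}(1/\varepsilon).
\]
The upper bound is achieved by push-forwards of $\lambda$ under ramp networks of a common architecture. Their weights are fractions with numerators and denominators bounded by a polynomial in $1/\varepsilon$.
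\end{thm}
\begin{proof}
We start with the upper bound. Fix $J\in\N$ and $\nu\in\mathscr U$, and set $\cG_j=\cE_{\kappa(2^{-j})}$ for $j=0,\dots,J$. Subdivide either the parameter cubes or a cube of side $C/2$ containing $\cE$. By \ref{U:size} in Definition~\ref{dfn:U}, this covers $\cG_j$ by at most
\begin{equation}\label{eq:cover}
\min\big\{\kappa(2^{-j})2^{m(J-j)},\ 2^{n(J-j)}\big\}
\end{equation}
nonempty subsets of $\cE$ of diameter at most $2^{j-J}C/2$. With $x=1-j/J$, the number \eqref{eq:cover} is $\cO(2^{J\varphi(x)})$, where $\varphi(x)=\min\{(1-x)/\beta+mx,\ nx\}$. The two affine functions agree at $x_0=1/(1+\beta(n-m))$. The second is at most $nx_0$ on $[0,x_0]$, and the first is at most $\max\{nx_0,m\}$ on $[x_0,1]$. Hence $\varphi\le\gamma$ on $[0,1]$.

Choose a point in each covering set, for every $j$. Allowing repetitions, we obtain $K=\cO(J2^{\gamma J})$ points, with $K$ independent of $\nu$. Move each point of $\cE$ to the first nearest chosen point. By \ref{U:size} and \ref{U:tail}, the cost is at most $2^{-J}C/2$ on $\cG_0$, at most $2^{-J}$ on each $\cG_j\setminus\cG_{j-1}$, and at most $2^{-J-1}$ on $\cE\setminus\cG_J$. Rounding the chosen points to $2^{-J}\Z^n$ costs at most another $2^{-J-1}$. Now apply Lemma~\ref{lem:ramp}, with the points in any order and $T=2^JK$, at a cost of at most $(C/2+1)2^{-J-1}$. Altogether,
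\[
W_1(\nu,\Psi\#\lambda)\le(J+C+2)2^{-J}.
\]
By \ref{U:size}, and \ref{U:sup} with $\varepsilon=1$, the rounded points have norm at most $2C\kappa(1)+C+1$. The data $(z_k)$ and $(a_k)$ thus take $\cO(KJ)=\cO(J^22^{\gamma J})$ bits, and Lemma~\ref{lem:net} describes the weights. The least $J$ with $(J+C+2)2^{-J}\le\varepsilon$ satisfies $2^J=\cO(\varepsilon^{-1}\log(1/\varepsilon))$, which proves the upper bound.

A lower bound of order $\varepsilon^{-m}$ was noted above. For the other exponent, let $r\ge2$ be an integer and $\cS=\frac C{2r}\{0,\dots,r-1\}^n$. This grid lies in $\ell=r^{n-m}$ translates of $[0,C/2]^m\times\{0\}$ inside $[0,C/2]^n$. Take these as components, parametrized isometrically, beginning with the one through $0$ and repeating the last one indefinitely. Then \ref{U:size} and \ref{U:sup} hold.

Set $\eta=\min\{1,\alpha/C\}\ell^{-\beta}$. For every measure $\mu$ on $\cS$, the measure $(1-\eta)\delta_0+\eta\mu$ satisfies \ref{U:tail}. Indeed, if $\kappa(\varepsilon)\ge\ell$, the left-hand side of \ref{U:tail} vanishes. Otherwise $\varepsilon>\alpha\ell^{-\beta}$, and the left-hand side is at most $\eta\le\varepsilon/C$. Lemma~\ref{lem:pack} therefore gives
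\[
H_\varepsilon(\mathscr U)\ge\frac{r^n}{24}\qquad\text{whenever}\qquad
\varepsilon\le\frac{\min\{C,\alpha\}}{16}\,r^{-1-\beta(n-m)}.
\]
Taking the largest such $r$ completes the proof.
\end{proof}

Since $\gamma\le\max\{m,1/\beta\}$, the optimal exponent is always smaller than $m(1+1/\beta)$. It equals $m$ as soon as $\beta\ge1/m$, so exponential decay is not needed to retain the exponent of the rectifiable case.

\appendix
\section{A Packing Bound in Wasserstein Distance}

The following argument is standard; see \cite[proof of Theorem 1.6]{bebo21} and \cite[Section 8]{bostve24}. The version with pairs of points appears in \cite[Section 4.1]{hupawali26}.

\begin{lem}\label{lem:pack}
Let $\cS=\{x_1,x_2,\dots\}\subseteq\R^n$ be a finite set of at least two points with mutual distances at least $\Delta$, and let $\eta\in(0,1]$. Suppose that $\mathscr F$ contains $(1-\eta)\delta_{x_1}+\eta\mu$ for every measure $\mu$ on $\cS$. Then $H_\varepsilon(\mathscr F)\ge|\cS|/24$ for $0<\varepsilon\le\eta\Delta/8$.
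\end{lem}
\begin{proof}
Let $P=\lfloor|\cS|/2\rfloor\ge|\cS|/3$. For $\omega\in\{0,1\}^P$, set
\[
\nu_\omega=(1-\eta)\delta_{x_1}+\frac\eta P\sum_{i=1}^P\delta_{x_{2i-\omega_i}} .
\]
If $\omega$ and $\omega'$ differ in $d$ places, every coupling of $\nu_\omega$ and $\nu_{\omega'}$ puts mass at least $\eta d/P$ off the diagonal. Hence $W_1(\nu_\omega,\nu_{\omega'})\ge\eta\Delta d/P$, and two of these measures can lie in one ball of radius $\varepsilon$ only if $d\le P/4$. By Hoeffding's inequality \cite{ho63}, $P$ fair coin tosses give at most $P/4$ heads with probability at most $e^{-P/8}$. A ball therefore contains at most a fraction $e^{-P/8}$ of the $\nu_\omega$, so $H_\varepsilon(\mathscr F)\ge P/8$.
\end{proof}

\end{document}
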